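# Online covariance estimation for SGD under Markovian sampling: minimax rates and the price of state dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roy and Balasubramanian estimate the limiting covariance of averaged stochastic gradient descent (SGD) at a rate close to $n^{-1/8}$, for data from a geometrically ergodic, state-dependent Markov chain with eight moments. We determine the minimax rate under much weaker conditions. Suppose that, over one excursion from a small set, the accumulated gradient size has $p>2$ moments and the duration has $r\ge p$ moments. For step sizes proportional to $k^{-a}$, the minimax rate for estimators based on the iterates is
$$n^{-(1-a)/2}+n^{-(1-2/p)}+n^{-a(p-2)r/(p+r)},$$
with no logarithmic factor. Under state-independent sampling the last term disappears, so state dependence can cost a power of $n$. One positive semidefinite, Hessian-free online estimator attains both rates without knowing $p$ or $r$. We also prove a central limit theorem for the averaged iterates in this setting.

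## 1 Introduction

Many estimation problems ask for a parameter $\theta^*\in\mathbb R^d$ that solves
$$h(\theta^*)=0,\qquad h(\theta):=\mathbb E_{x\sim\pi_\theta}\nabla F(\theta,x),$$
where $F$ is a loss and $\pi_\theta$ is the long-run law of the data when $\theta$ is deployed. If $\pi_\theta$ does not depend on $\theta$, this is ordinary risk minimization. SGD solves the problem in one pass through
$$\theta_k=\theta_{k-1}-\eta_kg_k,\qquad g_k=\nabla F(\theta_{k-1},x_k),\qquad \eta_k=\eta_0k^{-a},\quad \tfrac12<a<1. \tag{1.1}$$
Under suitable conditions (Polyak and Juditsky, 1992; Liang, 2010), the average $\bar\theta_n$ of the iterates satisfies
$$\sqrt n(\bar\theta_n-\theta^*)\Rightarrow N(0,\Sigma),\qquad \Sigma=A^{-1}SA^{-\top}. \tag{1.2}$$
Here $A$ is the Jacobian of $h$ at $\theta^*$, and $S$ is the long-run covariance of the gradients at $\theta^*$. Confidence intervals based on (1.2) need an estimate of $\Sigma$.

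Roy and Balasubramanian (2023), henceforth RB, analyze overlapping batch means when the data form a Markov chain whose kernel may depend on the iterate. In fixed dimension and with the best batch sizes, their Theorem 2.1 gives the rate $n^{-(1-a)/4}$. They assume geometric ergodicity and eight moments, and they obtain essentially the same rate with and without state dependence. We ask:

> How accurately can $\Sigma$ be estimated when the chain may mix slowly and the gradients may have heavy tails? Does state dependence change the answer?

Theorems 2.1–2.3 answer both questions.

### 1.1 SGD under Markovian Sampling

Given the past, $x_k$ is drawn from $P_{\theta_{k-1}}(x_{k-1},\cdot)$. Sampling is *state-independent* if $P_\theta$ does not depend on $\theta$.

Fix a compact set $\mathcal K$ and a number $\Delta\in(0,\infty]$. Call step $k$ *regular* if it follows (1.1), $\theta_k\in\mathcal K$, and $|\theta_k-\theta_{k-1}|\le\Delta$. For a fixed starting time $k_0$ with $\theta_{k_0}\in\mathcal K$, let
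$$E_n=\{\text{steps }k_0+1,\dots,n\text{ are regular}\}.$$

**A note about truncation.** RB stabilize SGD by truncations. They carry out their analysis under the convention that truncations have ended and the iterates stay in a compact set. We make this restriction explicit through $E_n$. Theorem 2.4 gives an unconditional statement that covers their truncated algorithm.

**Algorithm 1 (regression-adjusted batch means).** Let $N$ be the largest power of two with $2N\le n$. Put
$$\ell=\lceil1/\eta_N\rceil,\quad m=\lfloor N/\ell\rfloor,\quad t_j=N+j\ell,\quad B_j=\{t_{j-1}+1,\dots,t_j\},\quad b=(\log N)^2 .$$

1. For $j=1,\dots,m$, form $X_j=(Z_j,D_j,G_j)\in\mathbb R^{3d}$, where
$$Z_j=\ell^{1/2}\theta_{t_{j-1}},\qquad D_j=\ell^{-1/2}\sum_{k\in B_j}\theta_{k-1},\qquad G_j=\ell^{-1/2}\sum_{k\in B_j}g_k .$$
2. Compute $\hat\Gamma=m^{-1}\sum_j(X_j-\bar X)(X_j-\bar X)^\top$, with $d\times d$ blocks $\hat\Gamma_{DZ}$, $\hat\Gamma_{GZ}$, and so on.
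3. Obtain $J$ from $\hat\Gamma_{GZ}$ by setting to zero every singular value that is at most $(1+\|\hat\Gamma_{DZ}\|_2)/b$. Put $\hat B=\hat\Gamma_{DZ}J^\dagger$, where $\dagger$ denotes the pseudo-inverse.
4. Output $\hat\Sigma_n=[0,\ I,\ -\hat B]\,\hat\Gamma\,[0,\ I,\ -\hat B]^\top$.

Thus $\hat\Sigma_n$ is the sample covariance of the residuals $D_j-\hat BG_j$. The idea is that $G_j\approx AD_j+\text{noise}$, where the noise has covariance $S$ and is nearly uncorrelated with $Z_j$. So $Z_j$ serves as an instrumental variable.

Since $g_k=(\theta_{k-1}-\theta_k)/\eta_k$, the estimator uses only the iterates. The sums are accumulated over each dyadic epoch, so $n$ need not be known in advance. The cost is $O(d)$ per step, $O(d^2)$ per batch, and $O(d^3)$ each time $n$ doubles. The memory is $O(d^2)$.

### 1.2 Motivating Application

Consider a queue whose admission or pricing rule is tuned online. The rule affects future congestion, so the data are state-dependent. When job sizes have power-law tails, busy periods have only finitely many moments, and geometric ergodicity fails.

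A long, costly busy period also moves the parameter, which in turn changes how that period ends. The algorithm may therefore never observe episodes that occur under the fixed rule $\theta^*$ and contribute to $S$. Our lower bound isolates this effect in a simple chain.

### 1.3 Our Contributions

For $2<p\le r<\infty$, define
$$\rho_n^0=n^{-(1-a)/2}+n^{-(1-2/p)},\qquad \rho_n=\rho_n^0+n^{-a\kappa},\qquad \kappa=\frac{1-2/p}{1/p+1/r}.$$

**Informal Statement.** *Let the gradient size accumulated over an excursion have $p$ moments, and let the excursion length have $r$ moments. The minimax rate for estimating $\Sigma$ from the iterates is*

*(i) $\rho_n$ under state-dependent sampling;*

*(ii) $\rho_n^0$ under state-independent sampling.*

*Algorithm 1 attains both.*

Under the assumptions of RB, this gives the square of their rate. Three features of the proof allow the weaker assumptions.

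- For $p<3$, the solution of the Poisson equation need not be square integrable. We solve it only on the small set and assign the noise of a whole excursion to its first step. This gives martingale differences with bounded conditional $p$-th moments (Lemma B.3).
- We compare an excursion under a moving parameter with one under a fixed parameter (Lemma D.1). This comparison produces the exponent $\kappa$.
- We construct two models whose covariances differ by a multiple of $n^{-a\kappa}$, although their SGD trajectories have exactly the same law up to time $n$.

### 1.4 Prior works on inference for SGD

For i.i.d. data, Chen et al. (2020) and Zhu et al. (2023) obtain the rate $n^{-(1-a)/4}$ by batch means. Wei et al. (2026) reach $n^{-(1-a)/2}\sqrt{\log n}$ with eight moments. Ni and Huo (2026) reach $n^{-(1-a)/2}$ for sub-Gaussian noise by regressing increments on iterates, and they prove a matching lower bound. Belomestny et al. (2026) give a scalar version of that bound. Our use of regression and the first term of our lower bound follow Ni and Huo. The second term is the classical rate for a mean with $p/2$ moments (von Bahr and Esseen, 1965; Devroye et al., 2016).

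For Markovian data, RB is the closest work. Samsonov et al. (2025) obtain $n^{-1/8}$, up to logarithms, for linear recursions driven by a uniformly ergodic chain. Liang (2010) and Fort (2015) prove central limit theorems through the Poisson equation on the whole state space. We know of no earlier rate for $\Sigma$ under our conditions, and of no earlier separation between state-dependent and state-independent sampling for this problem.

Several ingredients are classical: excursions from a small set (Meyn and Tweedie, 2009), the analysis of stochastic approximation over regeneration cycles (Marbach and Tsitsiklis, 2001), instrumental variables (Ljung and Söderström, 1983), and prewhitening (Andrews and Monahan, 1992).

## 2 Main Results

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the operator norm. A *control* is a sequence $\theta_k\in\mathcal K$ of measurable functions of $(x_0,\dots,x_k)$ with $|\theta_k-\theta_{k-1}|\le\Delta$. It drives the chain through $x_k\sim P_{\theta_{k-1}}(x_{k-1},\cdot)$. Given a set $\mathcal C$ and finite functions $1\le V\le H$, put
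$$\tau=\min\{k\ge1:x_k\in\mathcal C\},\qquad W=\sum_{k=1}^{\tau}V(x_k)+\max_{0\le k\le\tau}H(x_k).$$

**Assumption 2.1.** There are $2<p\le r<\infty$ and $K<\infty$ such that the following hold for all $\theta,\theta'\in\mathcal K$.

(a) $\sup_{\mathcal C}H\le K$. For some $l_0\ge1$, $\delta>0$ and probability measure $\varpi$, we have $P_\theta^{l_0}(x,\cdot)\ge\delta\varpi$ for $x\in\mathcal C$.

(b) Under every control and from every $x_0$, $\|W\|_{L^p}\le KH(x_0)$. If $x_0\in\mathcal C$, then also $\|\tau\|_{L^r}\le K$.

(c) $|\nabla F(\theta,x)|\le V(x)$ and $|\nabla F(\theta,x)-\nabla F(\theta',x)|\le V(x)|\theta-\theta'|$ for all $x$.

(d) $\int H(y)^s\,|P_\theta-P_{\theta'}|(x,dy)\le KH(x)^s|\theta-\theta'|$ for all $x$ and $s=1,2$.

Each $P_\theta$ then has a unique invariant law $\pi_\theta$ (Lemma A.3), which defines $h$.

**Assumption 2.2.** The point $\theta^*$ is interior to $\mathcal K$. For some $\mu>0$, some matrix $A$, and all $\theta\in\mathcal K$,
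$$\langle h(\theta),\theta-\theta^*\rangle\ge\mu|\theta-\theta^*|^2,\qquad |h(\theta)-A(\theta-\theta^*)|\le K|\theta-\theta^*|^2 .$$

Let $S$ be the covariance of the Gaussian limit of $n^{-1/2}\sum_{k\le n}\nabla F(\theta^*,x_k)$ under the fixed kernel $P_{\theta^*}$. This limit exists (Section D.1). Put $\Sigma=A^{-1}SA^{-\top}$. We allow $A$ to be nonsymmetric and $S$ to be singular.

**Proposition 2.1.**

*(i) Suppose that Assumptions 2.1–2.3 of RB hold, with their moment condition $\alpha_0\ge8$ relaxed to $\alpha_0>2$. Then our assumptions hold on any compact $\mathcal K$ with $\theta^*$ in its interior, for some $\Delta>0$, with $p=\alpha_0$ and any $r\ge p$.*

*(ii) Assumption 2.1(b) holds with $r=p$ if, for some $p'>p$, $c<\infty$ and all $\theta\in\mathcal K$,*
$$(P_\theta H^{p'})^{1/p'}\le H-V+c\mathbf 1_{\mathcal C}.$$

For bounded gradients one can take $V$ constant. Part (ii) is then a polynomial drift condition of the type in Jarner and Roberts (2002).

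**Theorem 2.1 (State-dependent Markovian data).** *Let Assumptions 2.1 and 2.2 hold, and let $\mathbb EH(x_{k_0})^p\le K$. Then, for $n\ge n_0$,*
$$\mathbb E\big[\|\hat\Sigma_n-\Sigma\|_2\mathbf 1_{E_n}\big]\le C\big(n^{-(1-a)/2}+n^{-(1-2/p)}+n^{-a\kappa}\big).$$

**Theorem 2.2 (State-independent Markovian data).** *If in addition $P_\theta$ does not depend on $\theta$, the bound holds without the term $n^{-a\kappa}$.*

The constants $C$ and $n_0$ depend only on $a$, $\eta_0$, $k_0$, $\operatorname{diam}\mathcal K$, the constants in the assumptions and, when $S\neq0$, the least positive eigenvalue $\lambda_+$ of $\int_0^{1/2}e^{-tA}Se^{-tA^\top}dt$. These quantities usually depend on $d$, and we make no claim of optimality in $d$.

**Theorem 2.3 (Lower bound).** *Fix $a,\eta_0,p,r$. There are $c>0$ and a class $\mathfrak M$ of one-dimensional models with the following properties. Its members satisfy the hypotheses of Theorem 2.1 with common constants, $k_0=0$, $S\ge1/2$, and $\mathbb P(E_n)\ge0.9$ for all $n$. For all large $n$ and every estimator $T_n=T_n(\theta_0,\dots,\theta_n)$,*
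$$\sup_{\mathfrak M}\ \mathbb P\big(|T_n-\Sigma|\ge c\rho_n,\ E_n\big)\ge\tfrac13 .$$
*Over the state-independent members of $\mathfrak M$, the same holds with $\rho_n^0$ in place of $\rho_n$.*

The upper bounds are uniform over $\mathfrak M$, so both rates are minimax.

**Theorem 2.4 (Stabilized algorithms and asymptotic normality).** *Let Assumptions 2.1 and 2.2 hold. Consider an algorithm that may override steps of (1.1) on the basis of the observed history. Suppose that almost surely all but finitely many of its steps are regular and not overridden. Then $\|\hat\Sigma_n-\Sigma\|_2=O_P(\rho_n)$, and (1.2) holds whenever*
$$2a(1-1/p)>1/p+1/r. \tag{2.1}$$
*Under state-independent sampling the rate is $\rho_n^0$, and (2.1) is not needed.*

Under the assumptions of RB, their truncated algorithm truncates finitely often and converges almost surely (Andrieu et al., 2005; Liang, 2010). Theorem 2.4 therefore applies to it.

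**Remark 1 (Geometric ergodicity).** In the setting of Proposition 2.1(i), take $r$ so large that $1/p+1/r\le a$. The rate is then $n^{-(1-a)/2}+n^{-(1-2/\alpha_0)}$. This is the square of RB's rate as soon as $\alpha_0\ge4/(1+a)$, so $8/3$ moments suffice in place of eight.

**Remark 2 (The price of state dependence).** Let $r=p$. The minimax rate equals $n^{-(1-a)/2}$ exactly when $p\ge4/(1+a)$ for state-independent data, and exactly when $p\ge1+1/a$ for state-dependent data. As $a\downarrow1/2$, these thresholds tend to $8/3$ and $3$.

No choice of $a$ removes the gap. For $p=r=8/3$, state-independent data allow rates arbitrarily close to $n^{-1/4}$, while the best state-dependent rate is $n^{-1/5}$.

A gap also occurs where asymptotic normality holds. For $p=11/5$, $r=11$ and $a<6/11$, condition (2.1) is satisfied, and the two rates are $n^{-1/11}$ and $n^{-a/6}$.

## 3 Conclusion and Future Work

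The minimax error has three sources: limited information about $A$, excursions too rare to be seen, and excursions that the algorithm itself interrupts. The last arises only under state dependence. This paper is theoretical, and we have not studied finite-sample tuning. Sharp dependence on $d$ under our assumptions remains open, as do error bounds with logarithmic dependence on the confidence level.

## A Auxiliary results from literature

In the first two lemmas, $(d_k)$ are martingale differences in a Euclidean space.

**Lemma A.1** (Pinelis, 1994; von Bahr and Esseen, 1965). *With constants depending only on $s$,*
$$\mathbb E\max_{i\le n}\Big|\sum_{k\le i}d_k\Big|^s\lesssim\mathbb E\Big(\sum_{k\le n}\mathbb E_{k-1}|d_k|^2\Big)^{s/2}+\sum_{k\le n}\mathbb E|d_k|^s\qquad(s\ge2),$$
*and $\mathbb E|\sum_kd_k|^s\lesssim\sum_k\mathbb E|d_k|^s$ for $1\le s\le2$.*

**Lemma A.2** (a case of Hall and Heyde, 1980, Theorem 3.2). *If $\sup_k\mathbb E|d_k|^p<\infty$ for some $p>2$ and $n^{-1}\sum_{k\le n}d_kd_k^\top\to S$ in probability, then $n^{-1/2}\sum_{k\le n}d_k\Rightarrow N(0,S)$.*

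**Lemma A.3** (Meyn and Tweedie, 2009, Chapter 10). *Let $\mathcal C$ be a small set that is reached almost surely from every state, with $\sup_{x\in\mathcal C}\mathbb E_x\tau<\infty$. Then there is a unique invariant probability $\pi$. The law $\lambda=\pi(\cdot\mid\mathcal C)$ is invariant for the chain of returns to $\mathcal C$, and $\pi(g)=\mathbb E_\lambda\sum_{k=1}^\tau g(x_k)/\mathbb E_\lambda\tau$.*

**Lemma A.4** (Weyl's inequality; Wedin, 1973). *Corresponding singular values of two matrices $J,J'$ differ by at most $\|J-J'\|_2$. If their ranks are equal, then $\|J^\dagger-J'^\dagger\|_2\le2\|J^\dagger\|_2\|J'^\dagger\|_2\|J-J'\|_2$.*

## B Proof details for Theorems 2.1 and 2.2

We begin with three reductions.

- The estimator is translation invariant, so let $\theta^*=0$.
- If $p>3$, replace $p$ by $3$. Both rates remain of order $n^{-(1-a)/2}$, and (2.1) remains true. So let $2<p\le3$.
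- From the first irregular step onward, hold $\theta_k$ at its last value and let the chain continue. Nothing changes on $E_n$ up to time $n$. Given its past $\mathcal F_t$, the modified process is a control, and $|\theta_k-\theta_{k-1}|\le\eta_kV(x_k)$ always.

To treat both theorems together, put $L=\tau$ under state-dependent sampling. Under state-independent sampling, put $L=1$ and $r=\infty$. In both cases $\|L\|_{L^r}\lesssim1$ for excursions from $\mathcal C$. Define
$$\sigma=\frac1p+\frac1r,\qquad\gamma=\min\Big\{\frac12,\frac{1-2/p}{\sigma}\Big\},\qquad\beta=\min\Big\{1,\frac{1-1/p}{\sigma}\Big\}.$$
Since $\sigma\le2/p$, we have $\beta\ge\gamma+1/2$. Also put
$$\rho=m^{-1/2}+N^{2/p-1}+\ell^{-\gamma},\qquad\rho'=\big(m^{-(p-1)/p}+\ell^{-1/2}+\ell^{2-p}\big)\log^2\ell .$$
We have $\ell\asymp n^a$, $m\asymp n^{1-a}$ and $a>1/2>1/p$. Hence $\rho\lesssim\rho_n$ in the state-dependent case and $\rho\lesssim\rho_n^0$ in the state-independent case. Moreover, $\rho'\lesssim\rho N^{-\varepsilon}$ for some $\varepsilon>0$.

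As a reference, consider the linear model
$$\theta^\circ_N=0,\qquad g^\circ_k=A\theta^\circ_{k-1}+u_k,\qquad\theta_k^\circ=\theta_{k-1}^\circ-\eta_kg_k^\circ,\qquad u_k\ \text{i.i.d. }N(0,S).$$
Form $X_j^\circ$ as in Algorithm 1, and let $\Gamma=m^{-1}\sum_j\mathbb EX_j^\circ X_j^{\circ\top}$.

**Lemma B.1.** *On $E_n$, $\|\hat\Gamma-\Gamma\|_2\le Q_1+Q_2$, where $Q_1,Q_2\ge0$, $\|Q_1\|_{L^{p/2}}\lesssim\rho$ and $\mathbb EQ_2\lesssim\rho'$.*

**Lemma B.2.** *For large $N$, $\|\Gamma\|_2\lesssim1$, and the nonzero singular values of $\Gamma_{GZ}$ are bounded below by a positive constant. With $B=\Gamma_{DZ}\Gamma_{GZ}^\dagger$, we have $[0,I,-B]\,\Gamma\,[0,I,-B]^\top=\Sigma$.*

*Proof of Theorems 2.1 and 2.2.* Let $\mathcal E=\|\hat\Gamma-\Gamma\|_2$ and let $N$ be large.

Suppose first that $\mathcal E\le1/b$. The threshold in Algorithm 1 then lies between $1/b$ and a constant multiple of $1/b$. By Lemmas A.4 and B.2, $J$ has the same rank as $\Gamma_{GZ}$, $\|J^\dagger\|_2\lesssim1$, and $\|J-\Gamma_{GZ}\|_2\le2\mathcal E$. Hence $\|\hat B-B\|_2\lesssim\mathcal E$ and $\|\hat\Sigma_n-\Sigma\|_2\lesssim\mathcal E$. This case contributes $O(\rho)$ to the expectation.

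Suppose next that $\mathcal E>1/b$. The threshold ensures $\|\hat B\|_2\le b$, so $\|\hat\Sigma_n-\Sigma\|_2\lesssim b^2(1+\mathcal E)\lesssim b^3\mathcal E$. On $E_n$,
$$\mathcal E\mathbf 1\{\mathcal E>1/b\}\le2Q_1\mathbf 1\{Q_1>1/(2b)\}+2Q_2 .$$
This case therefore contributes at most a constant times $b^3(b^{p/2-1}\rho^{p/2}+\rho')$, which is $O(\rho)$. ∎

Lemma B.1 rests on two further results.

**1. Gradient noise from Markovian sampling.** Put
$$\xi_k=\nabla F(\theta_{k-1},x_k)-h(\theta_{k-1}),\qquad t^+=\min\{u\ge t:x_u\in\mathcal C\},\qquad\omega_t=\sum_{k=t+1}^{t^+}V(x_k).$$
If $x_u\in\mathcal C$ or $u=k_0$, let $W_u$ be the value of $W$ for the excursion starting at time $u$. Otherwise let $W_u=0$. Then $\mathbb EW_u^p\lesssim1$, and $W_u$ bounds the length of the excursion it describes.

**Lemma B.3.** *The function $h$ is bounded and Lipschitz on $\mathcal K$. For $k>k_0$ there are decompositions*
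$$\xi_k=e_k+\nu_k+\zeta_{k-1}-\zeta_k,\qquad e_ke_k^\top-S=e_k'+\nu_k'+\zeta'_{k-1}-\zeta'_k \tag{B.1}$$
*with the following properties.*

*(a) $e_k$ and $e_k'$ are martingale differences for $\mathcal G_k=\mathcal F_{k^+}$, and $\mathbb E[|e_k|^p+|e_k'|^{p/2}\mid\mathcal G_{k-1}]\lesssim1$.*

*(b) $|\nu_k|\lesssim\eta_k^\beta$ and $|\nu_k'|\lesssim|\theta_{k-1}|^{2\gamma}+\eta_k^\gamma$.*

*(c) $|\zeta_t|+|\zeta_t'|\lesssim1+\omega_t$, and $\mathbb P(\omega_t>y)\lesssim y^{1-p}$ for $y\ge1$. In particular, $\mathbb E(|\zeta_t|+|\zeta'_t|)\lesssim1$.*

*(d) $\zeta_t-\zeta_k=\sum_{i=t+1}^k\xi_i$ whenever $t\le k\le t^+$.*

**2. Optimization bounds.**

**Lemma B.4.** *For each fixed $s\in[1,2]$, $\ \mathbb E[|\theta_k|^{2s}\mathbf 1_{E_k}]\lesssim\eta_k^s+\eta_k^{p-1}$.*

The proof of Lemma B.3, in Section D.1, uses none of the other lemmas of this section.

## C Proof of Lemma B.4

We may assume that $k$ is large. In this section let $\ell=\lceil1/\eta_k\rceil$. For an interval $(t,t+\ell]\subset(k/2,k]$, put
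$$\Xi=\max_{t<i\le t+\ell}\Big|\sum_{j=t+1}^i\eta_j\xi_j\Big| .$$

**Size of the noise.** Summation by parts, Lemma B.3 and $\beta\ge1/2$ give
$$\Xi\lesssim\ell^{-1/2}+\ell^{-1}\Big(\omega_t+\max_{t\le u<t+\ell}W_u+\max_{t<i\le t+\ell}\Big|\sum_{j=t+1}^ie_j\Big|\Big).$$
We claim that
$$\mathbb E(\Xi\wedge1)^{2s}\lesssim\ell^{-s}+\ell^{1-p}. \tag{C.1}$$
Up to constants, $\omega_t$ contributes $\ell^{-2s}(1+\int_1^\ell y^{2s-p}dy)$, and the maximum of the $W_u$ contributes $\ell^{1-\min(2s,p)}$. Both satisfy (C.1).

For the martingale, the probability that some $|e_j|$ exceeds $\ell$ is $O(\ell^{1-p})$. The conditional means of $e_j\mathbf 1\{|e_j|\le\ell\}$ have total size $O(\ell^{2-p})$. By Lemma A.1, the centered truncated variables contribute $O(\ell^{-2s}(\ell^s+\ell^{1+(2s-p)_+}))$. This proves (C.1).

**Contraction.** Work on $E_k$. The sequence $y_i=\theta_i+\sum_{j=t+1}^i\eta_j\xi_j$ satisfies $y_i=y_{i-1}-\eta_ih(\theta_{i-1})$ and $|y_i-\theta_i|\le\Xi$. Assumption 2.2 and $|h(\theta)|\lesssim|\theta|$ give
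$$\langle y_{i-1},h(\theta_{i-1})\rangle\ge\tfrac\mu2|\theta_{i-1}|^2-C\Xi^2 .$$
Since $\eta_i$ is small,
$$|y_i|^2\le|y_{i-1}|^2-\tfrac\mu2\eta_i|\theta_{i-1}|^2+C\eta_i\Xi^2\le\big(1-\tfrac\mu4\eta_i\big)|y_{i-1}|^2+C'\eta_i\Xi^2 .$$
The step sizes in the interval sum to at least one, and $\mathcal K$ is bounded. Hence, for a constant $q<1$,
$$|\theta_{t+\ell}|\le q|\theta_t|+C(\Xi\wedge1).$$
Apply this to $\lfloor k/(2\ell)\rfloor\asymp k^{1-a}$ consecutive intervals ending at $k$. Minkowski's inequality and (C.1) finish the proof. ∎

## D Proofs for the lemmas used in Theorems 2.1 and 2.2

### D.1 Proof of Lemma B.3

Write $\mathbb E_x^\theta$ for expectation under the fixed kernel $P_\theta$. Say that $\Phi=\Phi(x_0,\dots,x_\tau)$ has *order* $s\in\{1,2\}$ if $|\Phi|\lesssim W^s$ and, for each $k\ge0$, some function $\Phi_k$ of $(x_0,\dots,x_k)$ satisfies
$$|\Phi-\Phi_k|\lesssim W^{s-1}\sum_{i=k+1}^\tau V(x_i)\quad\text{on }\{\tau>k\}.$$
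Sums $\sum_{i=1}^\tau\psi(x_i)$ with $|\psi|\lesssim V$ have order one, and so do bounded functions of $(x_0,x_\tau)$. If $Y$ has order one, then $Y$ and $YY^\top$ have order two.

**Lemma D.1.** *If $\Phi$ has order $s$, then for every control started at $x\in\mathcal C$ and every $\theta\in\mathcal K$,*
$$|\mathbb E\Phi-\mathbb E_x^\theta\Phi|\lesssim\mathbb E\Big[W^s\min\big\{1,\ L\max_{k<\tau}|\theta_k-\theta|\big\}\Big].$$

*Proof.* The left side vanishes in the state-independent case, so let $L=\tau$. Let $f_k$ be the expectation of $\Phi$ when the path $(x_0,\dots,x_k)$ is continued with $P_\theta$. Thus $f_0=\mathbb E_x^\theta\Phi$ and $f_\tau=\Phi$.

For $k\le\tau$, put $W^{(k)}=\sum_{i=1}^kV(x_i)+\max_{i\le k}H(x_i)\le W$. Assumption 2.1(b) gives $|f_k|\lesssim(W^{(k)})^s$. On $\{\tau>k\}$ it also gives
$$|f_{k+1}-\Phi_k|\lesssim H(x_{k+1})\big(W^{(k)}+H(x_{k+1})\big)^{s-1}.$$
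The conditional mean of $f_{k+1}-f_k$ is the integral of $f_{k+1}-\Phi_k$ against $(P_{\theta_k}-P_\theta)(x_k,\cdot)$. By Assumption 2.1(d) and $H(x_k)\le W^{(k)}$,
$$\big|\mathbb E[f_{k+1}-f_k\mid\mathcal F_k]\big|\lesssim(W^{(k)})^s|\theta_k-\theta| .$$

Let $\Lambda=\sum_{k<\tau}|\theta_k-\theta|$ and $T=\tau\wedge\min\{k:\sum_{i\le k}|\theta_i-\theta|>1\}$. Summing over $k<T$ and using dominated convergence,
$$|\mathbb Ef_T-f_0|\lesssim\mathbb E[W^s(\Lambda\wedge1)].$$
Also $|f_\tau-f_T|\lesssim W^s\mathbf 1\{\Lambda>1\}$. Adding the two bounds proves the lemma. ∎

**The Poisson equation on $\mathcal C$.** For $x\in\mathcal C$, let $Q_\theta(x,\cdot)$ be the law of $x_\tau$ under $P_\theta$, and let $\bar\tau_\theta(x)=\mathbb E_x^\theta\tau\in[1,K]$.

The first visit to $\mathcal C$ at or after time $l_0$ is one of the first $l_0$ returns. So $\bar Q_\theta=l_0^{-1}\sum_{j=1}^{l_0}Q_\theta^j$ dominates $\delta/l_0$ times a probability measure that does not depend on $x$. It therefore contracts oscillations by the factor $1-\delta/l_0$. Its unique invariant law $\lambda_\theta$ is also the unique invariant law of $Q_\theta$.

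Fix $x_*\in\mathcal C$. For bounded $\psi$, consider the equation
$$(I-Q_\theta)w+c\,\bar\tau_\theta=\psi,\qquad w(x_*)=0, \tag{D.1}$$
for a bounded function $w$ and a constant $c$. Integrating against $\lambda_\theta$ forces $c=\lambda_\theta\psi/\lambda_\theta\bar\tau_\theta$. Up to an additive constant, a solution is
$$w=l_0^{-1}\sum_{j=1}^{l_0}\sum_{i=0}^{j-1}Q_\theta^i\sum_{k\ge0}\bar Q_\theta^k(\psi-c\bar\tau_\theta).$$
By the contraction property the solution is unique, and $\sup|w|+|c|\lesssim\sup|\psi|$.

Take $\psi_\theta(x)=\mathbb E_x^\theta\sum_{k=1}^\tau\nabla F(\theta,x_k)$. By Lemma A.3 the solution has the form $(w_\theta,h(\theta))$. Lemma D.1 with constant controls, Assumption 2.1(c), and $\mathbb E[WL]\lesssim1$ show that $\psi_\theta$, $\bar\tau_\theta$ and the operator $Q_\theta$ are Lipschitz in $\theta$ in the supremum norm. The difference of the solutions at $\theta$ and $\theta'$ solves (D.1) with right side
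$$\psi_\theta-\psi_{\theta'}+(Q_\theta-Q_{\theta'})w_{\theta'}-h(\theta')(\bar\tau_\theta-\bar\tau_{\theta'}).$$
Hence $w_\theta$ and $h(\theta)$ are bounded and Lipschitz in $\theta$. The order-one functional
$$Y_\theta=\sum_{k=1}^\tau\big(\nabla F(\theta,x_k)-h(\theta)\big)+w_\theta(x_\tau)-w_\theta(x_0)$$
satisfies $\mathbb E_x^\theta Y_\theta=0$ for all $x\in\mathcal C$.

Next solve (D.1) at $\theta=0$ with $\psi(x)=\mathbb E^0_xY_0Y_0^\top$, and call the solution $(v,S)$. We check below that this $S$ is the matrix of Section 2. The order-two functional
$$\Psi=Y_0Y_0^\top-\tau S+v(x_\tau)-v(x_0)$$
satisfies $\mathbb E_x^0\Psi=0$ on $\mathcal C$.

**The decompositions.** If $x_t\in\mathcal C$, let $\tau,W,L,Y_\theta,\Psi$ refer to the excursion starting at $t$, and put
$$\tilde Y_{t+1}=\sum_{k=t+1}^{t+\tau}\xi_k+w_{\theta_{t+\tau}}(x_{t+\tau})-w_{\theta_t}(x_t).$$
If $x_t\notin\mathcal C$, put $\tilde Y_{t+1}=0$. In both cases $\tilde Y_{t+1}$ is $\mathcal G_{t+1}$-measurable. Define $\nu_{t+1}=\mathbb E[\tilde Y_{t+1}\mid\mathcal G_t]$ and $e_{t+1}=\tilde Y_{t+1}-\nu_{t+1}$.

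In the same way, let $\nu'_{t+1}$ and $e'_{t+1}$ be the conditional mean and the centered part of
$$\mathbf 1\{x_t\in\mathcal C\}\big(e_{t+1}e_{t+1}^\top-\tau S+v(x_{t+\tau})-v(x_t)\big).$$
Finally, put
$$\zeta_t=\sum_{k=t+1}^{t^+}\xi_k+w_{\theta_{t^+}}(x_{t^+}),\qquad\zeta'_t=-(t^+-t)S+v(x_{t^+}).$$
If $x_t\in\mathcal C$, then $t^+=t$ and $(t+1)^+=t+\tau$. Otherwise $(t+1)^+=t^+$. Substitution in these two cases gives (B.1) and (d). Part (a) follows from $|\tilde Y_{t+1}|+\tau\lesssim W$ and Assumption 2.1(a,b).

For (b), let $x_t\in\mathcal C$, put $\eta=\eta_{t+1}$, and condition on $\mathcal F_t$. The parameter moves by at most $\eta W$ during the excursion. So, for $\theta\in\mathcal K$,
$$|\tilde Y_{t+1}-Y_\theta|\lesssim W\min\{1,|\theta_t-\theta|+\eta W\}.$$
Use this bound and Lemma D.1 with $\theta=\theta_t$ and $\Phi=Y_{\theta_t}$:
$$|\nu_{t+1}|\lesssim\mathbb E[W\min\{1,\eta LW\}]\le\eta^\beta\,\mathbb E[W^{1+\beta}L^\beta].$$
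Now use them with $\theta=0$ and $\Phi=\Psi$:
$$|\nu'_{t+1}|\lesssim|\nu_{t+1}|^2+\mathbb E[W^2\min\{1,L|\theta_t|+\eta LW\}]\le|\nu_{t+1}|^2+|\theta_t|^{2\gamma}\mathbb E[W^2L^{2\gamma}]+\eta^\gamma\mathbb E[W^{2+\gamma}L^\gamma].$$
The three expectations are bounded by Hölder's inequality, because
$$1/p+\beta\sigma\le1,\qquad 2/p+2\gamma/r\le2/p+\gamma\sigma\le1 .$$

The first bound in (c) is immediate. If $\omega_t>y$, the excursion in progress began at some $u\le t$ with $W_u\ge\max(y,t-u+1)$. Hence
$$\mathbb P(\omega_t>y)\lesssim\sum_{i\ge1}\max(y,i)^{-p}\lesssim y^{1-p}.$$

To identify $S$, apply the construction to the constant control $\theta_k\equiv0$. Then $\nu_k=\nu_k'=0$, so (B.1) and Lemma A.1 give $n^{-1}\sum e_ke_k^\top\to S$ in probability. By Lemma A.2 and (c), $n^{-1/2}\sum\xi_k\Rightarrow N(0,S)$. ∎

### D.2 Proof of Lemma B.1

For a family $(Y_j)_{j\le m}$, write $\langle Y\rangle_s=(m^{-1}\sum_j\mathbb E|Y_j|^s)^{1/s}$. Sums over $k$ run over $(N,t_m]$ unless indicated.

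**Step 1: linearization.** Put $u_k=g_k-A\theta_{k-1}$ and $T(k,t)=\prod_{i=k+1}^t(I-\eta_iA)$. On $E_n$,
$$\theta_t=T(N,t)\theta_N-\sum_{k=N+1}^t\eta_kT(k,t)u_k .$$
We have $\|A\|_2\lesssim1$ because $h$ is Lipschitz, and $\langle z,Az\rangle\ge\mu|z|^2$ by Assumption 2.2. So $\|T(k,t)\|_2\le e^{-c(t-k)/\ell}$ for $N\le k\le t\le2N$ and large $N$. For some constant $q<1$ it follows that
$$X_j=\ell^{-1/2}\sum_k\phi_j(k)u_k+O(q^j\ell^{1/2}|\theta_N|).$$
Here $\phi_j(k)=0$ for $k>t_j$. For $k\le t_j$, its three blocks are
$$\phi_j^Z(k)=-\ell\eta_kT(k,t_{j-1})\mathbf 1\{k\le t_{j-1}\},\qquad\phi_j^D(k)=-\eta_k\sum_{t=k\vee t_{j-1}}^{t_j-1}T(k,t),$$
$$\phi_j^G(k)=A\phi_j^D(k)+I\,\mathbf 1\{k\in B_j\}.$$
For $k\in B_i$ with $i\le j$, these formulas give
$$\|\phi_j(k)\|_2\lesssim q^{j-i},\qquad\|\phi_j(k+1)-\phi_j(k)\|_2\lesssim q^{j-i}/\ell\quad\text{if also }k+1\in B_i. \tag{D.2}$$
The reference model has the same weights. Therefore
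$$\Gamma=\frac1{m\ell}\sum_k\mathcal T_k(S),\qquad\mathcal T_k(Q):=\sum_j\phi_j(k)Q\phi_j(k)^\top. \tag{D.3}$$
By (D.2), the maps $\mathcal T_k$ have bounded norm, and their total variation in $k$ is $O(m)$.

Now $u_k=e_k+\nu_k+\zeta_{k-1}-\zeta_k+O(|\theta_{k-1}|^2)$. On $E_n$, write
$$X_j=M_j+U_j+R_j,\qquad M_j=\ell^{-1/2}\sum_k\phi_j(k)e_k,\qquad U_j=\ell^{-1/2}\sum_k\phi_j(k)\nu_k,$$
and set $R_j=0$ off $E_n$. By Lemma B.3(b), $|U_j|\lesssim\ell^{1/2-\beta}\le\ell^{-\gamma}$.

**Step 2: the remainder.** We show that, for each fixed $s\in[1,2]$,
$$\langle R\rangle_s\lesssim m^{-1/s}+\big(\ell^{-1/2}+\ell^{1/2-(p-1)/s}\big)\log\ell. \tag{D.4}$$
Summation by parts within each batch gives, on $E_n$,
$$|R_j|\lesssim q^j\ell^{1/2}|\theta_N|+\ell^{-1/2}\sum_{i\le j}q^{j-i}\Big(O_i+\sum_{k\in B_i}|\theta_{k-1}|^2\Big),$$
where
$$O_i=|\zeta_{t_i}-\zeta_{t_{i-1}}|+\ell^{-1}\sum_{k\in B_i}|\zeta_k-\zeta_{t_{i-1}}| .$$
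Convolution with $(q^j)$ is bounded for $\langle\cdot\rangle_s$. By Lemma B.4, the terms containing $\theta$ satisfy (D.4). It remains to bound $O_i$.

Put $t=t_{i-1}$ and $\omega^{(i)}=\sum_{k=t+1}^{t^+\wedge t_i}V(x_k)$. For $k\in B_i$, use Lemma B.3(d) if $k\le t^+$, and Lemma B.3(c) otherwise. This gives
$$|\zeta_k-\zeta_t|\lesssim1+\omega^{(i)}+\max_{t\le u<k}W_u\mathbf 1\{W_u\ge k-u\}.$$
Since $\mathbb E[W_u^s\mathbf 1\{W_u\ge y\}]\lesssim y^{s-p}$, the maximum has $s$-th moment $O(\chi)$, where
$$\chi=\sum_{y=1}^\ell y^{s-p}\lesssim(1+\ell^{s+1-p})\log\ell .$$
The $\omega^{(i)}$ are sums over disjoint pieces of excursions that pass over a grid point $t_j$. Let $\operatorname{dist}(u)$ be the distance from $u$ to the first grid point after $u$. Then
$$\mathbb E\sum_i(\omega^{(i)})^s\le\sum_{k_0\le u<t_m}\mathbb E\big[W_u^s\mathbf 1\{W_u\ge\operatorname{dist}(u)\}\big]\lesssim m\chi+\sum_{y=1}^Ny^{s-p}\lesssim m\chi .$$
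Thus $\langle O\rangle_s^s\lesssim\chi$, which proves (D.4).

**Step 3: the cross term.** Split $e_k$ into the conditionally centered versions of $e_k\mathbf 1\{|e_k|\le\sqrt\ell\}$ and $e_k\mathbf 1\{|e_k|>\sqrt\ell\}$. Write $M_j=M_j'+M_j''$ accordingly.

The first part has conditional second moment $O(1)$ and conditional fourth moment $O(\ell)$. The second part has conditional second moment $O(\ell^{1-p/2})$ and conditional $p$-th moment $O(1)$. Lemma A.1 and (D.2) give
$$\langle M'\rangle_4\lesssim1,\qquad\langle M''\rangle_p\lesssim\ell^{1/p-1/2}.$$
By Hölder's inequality and (D.4),
$$\frac1m\sum_j\mathbb E|M_j||R_j|\le\langle M'\rangle_4\langle R\rangle_{4/3}+\langle M''\rangle_p\langle R\rangle_{p/(p-1)}\lesssim\rho'.$$
In the last step we used
$$\frac12-\frac{3(p-1)}4\le2-p\quad\text{for }p\le3,\qquad \frac1p-\frac{(p-1)^2}p=2-p .$$

We also have $\langle R\rangle_2^2\lesssim\rho'$ by (D.4), and $\mathbb E|\bar M|^2\lesssim1/m$ by orthogonality. On $E_n$,
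$$\Big\|\hat\Gamma-\frac1m\sum_jM_jM_j^\top\Big\|_2\lesssim\Big[\ell^{-2\gamma}+\frac{\ell^{-\gamma}}m\sum_j|M_j|\Big]+\Big[|\bar M|^2+\frac1m\sum_j\big(|M_j||R_j|+|R_j|^2\big)\Big].$$
The first bracket is $O(\rho)$ in $L^2$. The second is $O(\rho')$ in $L^1$.

**Step 4: the quadratic term.** By (D.3),
$$\frac1m\sum_jM_jM_j^\top-\Gamma=\frac1{m\ell}\sum_k\big[\Omega_k+\Omega_k^\top+\mathcal T_k(e_ke_k^\top-S)\big],$$
where
$$\Omega_k=\sum_j\phi_j(k)e_k\Big(\sum_{N<i<k}\phi_j(i)e_i\Big)^\top.$$
The $\Omega_k$ are martingale differences. By (D.2) and Lemma B.3(a), $\mathbb E|\Omega_k|^2\lesssim\ell$. They therefore contribute $O(m^{-1/2})$ in $L^2$.

For the last term, insert the second decomposition in (B.1).

- The $e_k'$ contribute $O(N^{2/p-1})$ in $L^{p/2}$, by Lemma A.1.
- On $E_n$, the $\nu_k'$ contribute $O(\ell^{-\gamma})$ in $L^2$, by Lemma B.4 and $4\gamma\le2$.
- The $\zeta_k'$ contribute $O(1/\ell)$ in $L^1$, by summation by parts and Lemma B.3(c).

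Collect the $L^2$ and $L^{p/2}$ terms of Steps 3 and 4 in $Q_1$, and the $L^1$ terms in $Q_2$. ∎

### D.3 Proof of Lemma B.2

We work in the reference model and drop the superscript $\circ$. The bound on $\Gamma$ follows from (D.3).

Let $\mathcal S$ be the smallest $A$-invariant subspace containing the range of $S$, and let $\Pi$ be its orthogonal projector. A vector $z$ satisfies $Se^{-tA^\top}z=0$ on $[0,1/2]$ exactly when $z\perp\mathcal S$. So $\mathcal S$ is the range of the matrix defining $\lambda_+$. All of $Z_j,D_j,G_j$ lie in $\mathcal S$, and hence $\Gamma_{GZ}=\Pi\Gamma_{GZ}\Pi$.

Put $c_j=\ell\eta_{t_j}$, which is decreasing and lies in $[1/2,2]$ for large $N$. Within a batch the step size varies by $O(1/N)$, and $\|\theta_k\|_{L^2}\lesssim\ell^{-1/2}$. Therefore
$$Z_j-Z_{j+1}=\ell^{1/2}\sum_{k\in B_j}\eta_kg_k=c_jG_j+O_{L^2}(1/m).$$
For a unit vector $z\in\mathcal S$, put $y_j=z^\top Z_j$. Then
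$$z^\top\Gamma_{GZ}z=\frac1m\sum_j\frac{\mathbb E(y_j-y_{j+1})^2+\mathbb Ey_j^2-\mathbb Ey_{j+1}^2}{2c_j}+O(1/m).$$
By summation by parts, the terms $\mathbb Ey_j^2-\mathbb Ey_{j+1}^2$ contribute $O(1/m)$. Uniformly in $j$ and $z$,
$$\mathbb E(y_j-y_{j+1})^2\ge\operatorname{Var}(y_{j+1}\mid Z_j)=\ell\sum_{k\in B_j}\eta_k^2|S^{1/2}T(k,t_j)^\top z|^2=c_j\int_0^{c_j}|S^{1/2}e^{-tA^\top}z|^2dt+o(1).$$
So $z^\top\Gamma_{GZ}z\ge\lambda_+/2-o(1)$. This gives the bound on the singular values, and it shows that $\Gamma_{GZ}\Gamma_{GZ}^\dagger=\Pi$. Both statements are trivial if $S=0$.

Finally, $G_j-AD_j=\ell^{-1/2}\sum_{k\in B_j}u_k$ is centered, has covariance $S$, and is independent of $Z_j$. Thus $\Gamma_{GZ}=A\Gamma_{DZ}$ and $B=A^{-1}\Pi$. It follows that $D_j-BG_j=-A^{-1}(G_j-AD_j)$, which has covariance $\Sigma$. ∎

## E Proof of Theorem 2.3

**The models.** A state is $x=(y,z)$. The *phase* $y$ lies in $\{0,1,2,3,4\}$, and $z$ is a standard normal variable drawn afresh at each step. Start from $\theta_0=0$ and $x_0=(0,0)$.

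The parameters are $\lambda\in[1,2]$, $\iota\in\{0,1\}$, $M\ge4$ and $\alpha\in\{0,M^{-p}\}$. A state-independent model has $\epsilon=1$ and $\varphi\equiv1$. A state-dependent model has $\epsilon=M^{-p/r}$ and $\varphi(\theta)=(1-|\theta|/\epsilon)_+$.

| Phase | $\nabla F(\theta,x)$ | Next phase |
|---|---|---|
| 0 | $\lambda\theta+z$ | 1 with probability $\alpha$, otherwise 0 |
| 1 | $\lambda\theta+z$ | 1 with probability $1-\epsilon$, 2 with probability $\epsilon\varphi(\theta)$, otherwise 0 |
| 2 | $\lambda\theta+M\operatorname{sgn}z$ | 3 |
| 3 | $0$ | 3 with probability $1-\epsilon$, 4 with probability $\epsilon\varphi(\theta)$, otherwise 0 |
| 4 | $\lambda\theta+\iota M\operatorname{sgn}z$ | 0 |

Let $\mathfrak M$ consist of all these models. Take $\Delta=\infty$ and $\mathcal K=[-R,R]$, with $R$ chosen below.

**Assumption 2.2.** The stationary phase probabilities $\pi_\theta(0),\dots,\pi_\theta(4)$ are proportional to
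$$1,\quad\alpha/\epsilon,\quad\alpha\varphi(\theta),\quad\alpha\varphi(\theta)/\epsilon,\quad\alpha\varphi(\theta)^2 .$$
We have $\alpha/\epsilon\le1/4$ and $\alpha/\epsilon^2\le1$. So $\pi_\theta(3)$ is at most $1/4$ and is Lipschitz in $\theta$, uniformly over $\mathfrak M$. Since $h(\theta)=\lambda\theta(1-\pi_\theta(3))$, Assumption 2.2 holds with $\theta^*=0$, $\mu=3/4$ and $A=\lambda(1-\pi_0(3))\le2$.

The variables $\nabla F(0,x_k)$ are martingale differences. Hence
$$S=\pi_0(0)+\pi_0(1)+M^2\pi_0(2)+\iota M^2\pi_0(4)\ge\tfrac12 .$$
Since $\pi_0(4)\ge\alpha/2$, changing $\iota$ changes $\Sigma$ by at least $\alpha M^2/8$.

**Assumption 2.1.** Take $\mathcal C=\{y=0,|z|\le1\}$ and, with $c_0=2R+2$,
$$V=c_0\big(1+|z|+M\mathbf 1\{y\in\{2,4\}\}\big),\qquad H=c_0\big(1+|z|+M\mathbf 1\{y\ne0\}\big).$$
Parts (a) and (c) are immediate, with $l_0=1$. For (d), the kernel depends on $\theta$ only in phases 1 and 3, where $H\ge c_0M$, and $\epsilon\varphi$ is 1-Lipschitz.

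For (b), call a maximal stretch of nonzero phases a *detour*. Under any control, its length is at most two plus two geometric variables of mean $1/\epsilon$. So its length is $O(1/\epsilon)$ in $L^r$. Its contribution to $W$ is $O(M+1/\epsilon)=O(M)$ in $L^p$.

Each step taken from phase 0 ends the excursion with probability at least $1/2$, and starts a detour with probability $\alpha$. Apply Minkowski's inequality over these steps. From $\mathcal C$ we get $\|\tau\|_{L^r}\lesssim1+\alpha^{1/r}/\epsilon\lesssim1$. From any state we get $\|W\|_{L^p}\lesssim H(x_0)+\alpha^{1/p}M\lesssim H(x_0)$.

**The event $E_n$.** By induction on $k$, phases 1 and 3 each have probability at most $\alpha/\epsilon$ at time $k$, and phases 2 and 4 each have probability at most $\alpha$. Hence $\mathbb E|\nabla F(0,x_k)|^2\le3$. Since $\sum\eta_k^2<\infty$, Doob's inequality shows that $\Upsilon_k=\sum_{i\le k}\eta_i\nabla F(0,x_i)$ satisfies $\mathbb E\sup_k\Upsilon_k^2\lesssim1$.

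With $\lambda_k=\lambda\mathbf 1\{y_k\ne3\}$, recursion (1.1) reads
$$\theta_k+\Upsilon_k=(1-\lambda_k\eta_k)(\theta_{k-1}+\Upsilon_{k-1})+\lambda_k\eta_k\Upsilon_{k-1}.$$
This is a convex combination once $\eta_k\le1/2$. So $\sup_k|\theta_k|\lesssim\sup_k|\Upsilon_k|$, with a constant depending only on $a$ and $\eta_0$. Choose $R$ so that $\mathbb P(E_n)\ge0.9$ for all $n$ and all models.

**Three pairs of models.** Suppose that two models give trajectory laws within total variation distance $0.1$, and that their covariances differ by $2\delta_n$. Under one of them, $|T_n-\Sigma|\ge\delta_n$ with probability at least $0.45$. Intersecting with $E_n$ leaves probability at least $0.35$. It is therefore enough to find one such pair for each term of the rate.

*First term* (the argument of Ni and Huo, 2026). Take state-independent models with $\alpha=0$. Compare $\lambda=1$ with $\lambda=1+c_1n^{-(1-a)/2}$. Under the first, $\mathbb E\theta_k^2=(1-\eta_k)^2\mathbb E\theta_{k-1}^2+\eta_k^2$, so $\mathbb E\theta_k^2\lesssim\eta_k$. The Kullback–Leibler divergence is
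$$\tfrac12c_1^2n^{a-1}\sum_{k<n}\mathbb E\theta_k^2\lesssim c_1^2 .$$
For small $c_1$, Pinsker's inequality gives the required distance. Since $\Sigma=\lambda^{-2}$, the gap is of order $n^{-(1-a)/2}$.

*Second term.* Take state-independent models with $\lambda=1$, $M=(10n)^{1/p}$ and $\alpha=M^{-p}$. Compare $\iota=0$ with $\iota=1$. With probability at least $0.9$, no detour starts by time $n$, and the trajectories coincide. The gap is at least $M^{2-p}/8\asymp n^{-(1-2/p)}$.

*Third term.* Take state-dependent models with $\lambda=1$, $M=(4/\eta_n)^{r/(p+r)}$ and $\alpha=M^{-p}$, so that $\eta_nM=4\epsilon$. Again compare $\iota=0$ with $\iota=1$.

Suppose that $y_k=2$ for some $k\le n$. Entering phase 2 requires $|\theta_{k-1}|<\epsilon\le1$. Therefore
$$|\theta_k|\ge\eta_k(M-1)-\epsilon\ge\eta_nM/2-\epsilon=\epsilon .$$
The chain then moves to phase 3, where the gradient is zero. The parameter stays at $\theta_k$ throughout that phase, and $\varphi(\theta_k)=0$. So phase 4 is never visited up to time $n$.

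The two models differ only in phase 4. Their trajectories up to time $n$ thus have the same law, even if the samples and the Hessians along the trajectory are also revealed. The gap is at least
$$M^{2-p}/8\asymp\eta_n^{(p-2)r/(p+r)}\asymp n^{-a\kappa}.\qquad∎$$

## F Proof of Theorem 2.4

Fix $\varepsilon>0$. Choose $k_0$ so that, with probability at least $1-\varepsilon$, we have $\theta_{k_0}\in\mathcal K$ and all later steps are regular and not overridden. Condition on the history up to $k_0$. On that event, the algorithm coincides with the process of Appendix B, and $E_\infty=\bigcap_nE_n$ occurs. Since $H(x_{k_0})$ is finite and $\varepsilon$ is arbitrary, Theorems 2.1 and 2.2 give the $O_P$ bounds.

Condition (2.1) is equivalent to $a\beta>1/2$. In the state-independent case $\beta=1$, so this inequality always holds. On $E_\infty$, with sums over $k_0<k\le n$,
$$A\sum\theta_{k-1}=-\sum e_k+\sum g_k-\sum\nu_k+\zeta_n-\zeta_{k_0}+O\Big(\sum|\theta_{k-1}|^2\Big).$$
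Write $g_k=(\theta_{k-1}-\theta_k)/\eta_k$ and sum by parts. By Lemmas B.3 and B.4, the terms after the first have $L^1$ norm on $E_\infty$ at most a constant times
$$n^{a/2}+n^{1-a\beta}+1+n^{1-a}=o(\sqrt n).$$
The same lemmas, with (B.1) and Lemma A.1, give $n^{-1}\sum e_ke_k^\top\to S$ in probability on $E_\infty$.

Put $\hat e_k=e_k$ on $E_{k-1}\in\mathcal G_{k-1}$. Off $E_{k-1}$, let $\hat e_k$ be an independent $N(0,S)$ variable. These are martingale differences with bounded $p$-th moments, and $n^{-1}\sum\hat e_k\hat e_k^\top\to S$ in probability on the whole space. By Lemma A.2,
$$-A^{-1}n^{-1/2}\sum\hat e_k\Rightarrow N(0,\Sigma).$$
On $E_\infty$ this sequence differs from $\sqrt n\,\bar\theta_n$ by $o_P(1)$. Average over the history up to $k_0$ and let $\varepsilon\downarrow0$ to obtain (1.2). ∎

## G Proof of Proposition 2.1

(i) The function that RB denote by $\nabla f$ is our $h$. Their strong convexity and local quadratic expansion give Assumption 2.2, because $h$ is bounded on $\mathcal K$.

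Their Assumption 2.3 provides a function $V_0\ge1$, a set $\mathcal C_0$ with the minorization in Assumption 2.1(a), and the bounds in Assumption 2.1(c) for a multiple of $V_0$. With $\mathcal V=V_0^{\alpha_0}$, it also gives, for some $\lambda<1$ and $c<\infty$, uniformly on $\mathcal K$,
$$P_\theta^{l_0}\mathcal V\le\lambda\mathcal V+c\mathbf 1_{\mathcal C_0},\qquad P_\theta\mathcal V\le c\mathcal V,$$
$$\int V_0(y)^s\,|P_\theta-P_{\theta'}|(x,dy)\le cV_0(x)^s|\theta-\theta'|\qquad(s=1,\alpha_0).$$
Take $V=H$ to be a large multiple of $V_0$, and let $\mathcal C=\mathcal C_0\cap\{\mathcal V\le2c/(1-\lambda)\}$. Parts (a) and (c) hold. Part (d) follows from Hölder's inequality between $s=1$ and $s=\alpha_0$.

For (b), note that $P_\theta^{l_0}\mathcal V\le\frac{1+\lambda}2\mathcal V$ outside $\mathcal C$. Under a control, replace the kernels $P_{\theta_{k+j}}$, $j<l_0$, by $P_{\theta_k}$ one at a time. This gives
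$$\mathbb E[\mathcal V(x_{k+l_0})\mid\mathcal F_k]\le P_{\theta_k}^{l_0}\mathcal V(x_k)+c'\Delta\,\mathcal V(x_k),$$
with $c'$ independent of $\Delta$. For small $\Delta$ and $x_k\notin\mathcal C$, the right side is at most $\lambda_1\mathcal V(x_k)$ for some $\lambda_1<1$. Induction gives
$$\mathbb E[\mathcal V(x_k)\mathbf 1\{\tau\ge k\}]\lesssim\lambda_1^{k/l_0}\mathcal V(x_0).$$
Minkowski's inequality now yields $\|W\|_{L^{\alpha_0}}\lesssim H(x_0)$. Since $\mathcal V\ge1$, the return time has geometric tails uniformly over $x_0\in\mathcal C$.

(ii) Put $Y_k=H(x_k)+\sum_{i=0}^{k-1}V(x_i)$. By the conditional Minkowski inequality, $(Y_{k\wedge\tau}^{p'})_{k\ge1}$ is a nonnegative supermartingale, and $\|Y_1\|_{L^{p'}}\le H(x_0)+c$. Hence
$$\mathbb P\Big(\max_{1\le k\le\tau}Y_k>y\Big)\le\big((H(x_0)+c)/y\big)^{p'}.$$
Since $\tau\le W\le H(x_0)+2\max_{1\le k\le\tau}Y_k$ and $p<p'$, integrating this tail proves the claim. ∎
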